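\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\clearing}{\textsc{cds-clearing}}
\newcommand{\sharpsat}{\textsc{\#3-sat}}

\title{Approximate Clearing with a Central CDS Debtor:\\ From Exponential to Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearing a financial network with credit default swaps (CDSes) is \textsf{PPAD}-hard for small constant errors, even when a single well-capitalised \emph{central debtor} writes all the swaps. For such networks, Ioannidis, de Keijzer and Ventre optimise over the clearing vectors by enumerating the $2^n$ possible default sets of the $n$ banks.

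We show that any fixed error tolerance $\epsilon>0$ brings the exponent down to $o(n)$, whatever the number of contracts and the size of their notionals. We give randomised algorithms with the following running times, up to a factor polynomial in the input length:
\begin{enumerate}[noitemsep]
\item[$i$)] Time $2^{o(n)}$ for finding, in a network with a central debtor, a weak $\epsilon$-approximate clearing vector whose value under a normalised linear objective is at most $\epsilon$ below that of every exact clearing vector.
\item[$ii$)] Time $2^{o(n+m)}$ for finding a weak $\epsilon$-approximate clearing vector of any non-degenerate network. Here $m$ counts the debtor--reference pairs whose debtor cannot cover its maximum liabilities from external assets.
\end{enumerate}
Both results are reductions to counting the solutions of sparse 3-CNF formulas, and the running times use the subexponential counting algorithms announced in 2026. Our main tool handles \emph{dense} binary programs with linearly many constraints. It enforces every constraint, up to a small fraction of its $\ell_1$-norm, through a signed sum of subexponentially many sparse counting problems.
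\end{abstract}

\section{Introduction}
How long does it take to settle a market in which the obligations of one bank depend on the default of another? Must a clearing authority go through all possible sets of defaulting banks? If several outcomes are consistent with the contracts, what does it cost to select a good one? These are questions about the \emph{clearing problem}, which asks for the fraction of its liabilities that each bank can pay when all contracts are settled together.

For simple debts, Eisenberg and Noe \cite{EN} solve the problem in polynomial time. Schuldenzucker, Seuken and Battiston \cite{SSB20,SSB17} add credit default swaps to the model and prove that weak approximation becomes \textsf{PPAD}-complete. Ioannidis, de Keijzer and Ventre \cite{IKV} give the first explicit inapproximability constant. They also study a restriction motivated by central clearing, in which all swaps are written by a \emph{central CDS debtor} that can always pay. Hardness survives this restriction. However, the clearing vectors become the solutions of a mixed-binary linear program, so any linear objective can be optimised by solving $2^n$ linear programs.

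Later work has located the boundary of polynomial time. After an improvement by Dohn, Hansen and Klinkby \cite{DHK}, \v{C}ert\'ik \cite{Cer} showed that with a central debtor the problem is \textsf{PPAD}-complete for errors below $0.1607\ldots$ and polynomial above. An authority will want errors much smaller than sixteen percentage points. In that range we are not aware of any improvement on the factor $2^n$ that applies to all networks with a central debtor.

\vspace{2mm}
\noindent\textbf{Contribution.}
We give subexponential algorithms for every fixed positive error. In the informal statements the algorithms are randomised, and factors polynomial in the input length are omitted.

\begin{center}\begin{minipage}{0.95\textwidth}
\textbf{Main Theorem 1 (informal).} Fix $\epsilon>0$. Given a network with $n$ banks and a central CDS debtor, and a normalised linear objective, one can find in time $2^{o(n)}$ a weak $\epsilon$-approximate clearing vector whose value is at most $\epsilon$ below that of every exact clearing vector.
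\end{minipage}\end{center}

The objective may involve both recovery rates and default indicators. The vector returned also meets the stronger requirement of \cite{DHK}, under which a bank with a clear surplus pays in full. The precise statement is Theorem~\ref{thm:opt}.

If any approximate clearing vector will do, CDS debtors may be allowed to default. Call a pair of banks $(j,k)$ \emph{risky} if $j$ writes a CDS on $k$ and the external assets of $j$ do not cover its maximum liabilities. The pair is counted once, however many banks hold such a swap.

\begin{center}\begin{minipage}{0.95\textwidth}
\textbf{Main Theorem 2 (informal).} Fix $\epsilon>0$. A weak $\epsilon$-approximate clearing vector of a non-degenerate network with $n$ banks and $m$ risky pairs can be found in time $2^{o(n+m)}$.
\end{minipage}\end{center}

This is Theorem~\ref{thm:search}. It gives time $2^{o(n)}$ for both restricted classes that are proved hard in \cite{IKV}, those with central and with dedicated CDS debtors.

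Our starting point is the refutation of the Exponential Time Hypothesis in the preprints \cite{OAI,Cla26}, which count the solutions of a 3-CNF formula with $v$ variables in time $2^{o(v)}$. We use this as a black box. It does not apply to clearing directly. The bound we use saves only a factor of about $\sqrt{\log v}$ in the exponent, whereas a network with a central debtor can have $\Theta(n^2)$ contracts. One may try to sample a few contracts from each balance sheet. But a solver can then return a vector that fits the sample and misrepresents some of the true balance sheets, and clearing requires a small error at \emph{every} bank. We overcome this in a setting that has nothing to do with finance.

\begin{center}\begin{minipage}{0.95\textwidth}
\textbf{Main Theorem 3 (informal).} Fix $\alpha>0$. Given a feasible system of $\nu$ linear inequalities in $\nu$ binary variables, each with coefficient vector of $\ell_1$-norm at most $1$, one can find in time $2^{o(\nu)}$ a binary point that violates no inequality by more than $\alpha$.
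\end{minipage}\end{center}

The proof (Theorem~\ref{thm:program} and Corollary~\ref{cor:program}) has three parts. (i) We test each inequality on a sequence of ever larger samples. Only the smallest sample is written into a formula. (ii) We remove the points that fail a later test by inclusion--exclusion. The thresholds are chosen so that, at every point, few inequalities pass one test and fail the next. Hence only subexponentially many terms are needed. (iii) Each term still involves large samples. Interpolation replaces all of them by a single congruence, which has a circuit of linear size.

Main Theorem 1 needs a further argument, because the constraints of a network have unbounded norms. An exponentially small loss can trigger a large CDS payment, so an exact clearing vector need not survive rounding to a fixed grid. We show that $o(n)$ guessed bits suffice to construct grids on which it does survive.

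\vspace{2mm}
\noindent\textbf{Significance of our results.}
Up to any fixed error, the enumeration of default sets can be avoided, even for selecting among clearing vectors. For example, with a central debtor one can find an approximate clearing vector with at most $\epsilon n$ more defaults than any exact one. One can also keep a designated bank solvent whenever some exact clearing vector does so. As in \cite{IKV}, the exponent does not depend on the size of the notionals.

The reductions are proved in full and are independent of \cite{OAI,Cla26}. Only the final running times use those preprints. Some such ingredient is unavoidable, since Main Theorem 1 itself yields a subexponential algorithm for sparse 3-SAT (Remark~\ref{rem:sat}). The gains are asymptotic. We do not improve on $2^n$ for exact clearing, and we do not obtain time $2^{o(n)}$ for networks with arbitrarily many risky pairs.

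\vspace{2mm}
\noindent\textbf{Related Work.}
Exact clearing of general networks is \textsf{FIXP}-complete \cite{IKV22}. Papp and Wattenhofer \cite{PW} prove that selecting the best clearing vector is \textsf{NP}-hard to approximate for many objectives. For binary programs with linearly many constraints, Impagliazzo, Lovett, Paturi and Schneider \cite{ILPS} give an exact algorithm that saves a constant fraction of the exponent. Our reduction plays the role that the sparsification lemma \cite{IPZ} plays for clauses of bounded width.

Several ingredients adapt known ideas. Replacing a weighted average by a sample is familiar from approximate equilibria \cite{LMM}, and correcting a small sample by larger ones appears in the probabilistic polynomials of Alman and Williams \cite{AW}. Enforcing linear constraints by evaluating a generating function is standard in exact algorithms, see \cite{LN}. The first step of Lemma~\ref{lem:scales} is a symmetry argument in the style of Clarkson \cite{Cla95}. Section~\ref{sec:width} is a weighted version of Schuler's width reduction \cite{Sch}.

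\section{Preliminaries}
\textbf{Financial Networks.}
We use the model and notation of \cite{IKV}. A network $\F=(N,e,c)$ has banks $N=\{1,\dots,n\}$ with external assets $e_i\ge0$. A debt contract obliges $i$ to pay $c_{i,j}\ge 0$ to $j$. A CDS with reference bank $k$ obliges $i$ to pay $(1-r_k)c_{i,j}^k$ to $j$, where $c_{i,j}^k\geq 0$ and $r_k\in[0,1]$ is the \emph{recovery rate} of $k$. The banks in a contract are distinct, and all data are rational. Payments are proportional, so the liabilities and assets of $i$ are
\[
l_i(r)=\sum_j l_{i,j}(r),\qquad a_i(r)=e_i+\sum_j r_j\,l_{j,i}(r),\qquad\text{where } l_{i,j}(r)=c_{i,j}+\sum_k(1-r_k)c_{i,j}^k .
\]
Put $f_i(r)=\min\{1,a_i(r)/l_i(r)\}$ if $l_i(r)>0$, and $f_i(r)=1$ otherwise. The maximum liability of $i$ is $\bar l_i=l_i(0)$. A network is \emph{non-degenerate} if every reference bank owes a debt, and every CDS debtor owes a debt or has positive external assets. Throughout, networks are non-degenerate. Then $f$ has a fixed point \cite{SSB17,IKV22}.

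\begin{definition}[Clearing vectors]
A \emph{clearing recovery rate vector (CRRV)} is a fixed point of $f$. A vector $r\in[0,1]^n$ is a \emph{weak $\epsilon$-approximate CRRV ($\epsilon$-CRRV)} if $|r_i-f_i(r)|\le\epsilon$ for all $i$, and $r_i=1$ whenever $e_i>\bar l_i$. It is \emph{strict} if also $r_i=1$ whenever $a_i(r)\ge(1+\epsilon)l_i(r)$.
\end{definition}

The problem $\epsilon$-\clearing\ of \cite{IKV} asks for an $\epsilon$-CRRV. Strictness is the condition introduced in \cite{DHK}.

\begin{definition}[Funded banks and risky pairs]
Bank $i$ is \emph{funded} if $e_i\ge\bar l_i$. We write $B$ for the set of banks that are not funded. A pair $(j,k)$ is \emph{risky} if $j\in B$ and $c_{j,i}^k>0$ for some $i$.
\end{definition}

A funded bank has $f_i\equiv1$, and we always assign it $r_i=1$. A network has a \emph{central CDS debtor} if all swaps are written by one funded bank that owes no debts. It then has no risky pairs. It has \emph{dedicated CDS debtors} if each CDS debtor owes no debts and uses a single reference bank. It then has at most $n$ risky pairs.

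\vspace{2mm}
\noindent\textbf{Counting.}
The problem \sharpsat\ asks for the number of satisfying assignments of a 3-CNF formula. We use the following result, in the form recorded in \cite[Appendix A.2]{KPSXZ}.

\begin{theorem}[\cite{OAI}]\label{thm:count}
\sharpsat\ with $v$ variables and $c$ clauses can be solved deterministically in time $(v+c)^{O(1)}\,2^{O(v\log\log v/\sqrt{\log v})}$.
\end{theorem}

Other subexponential counting algorithms appear in \cite{Cla26} and \cite[Corollary 2]{Ring}.

Our circuits are Boolean with fan-in two, and their size includes their inputs. Introducing one variable per gate turns a circuit of size $s$ into a 3-CNF formula with $O(s)$ variables and clauses and the same number of solutions. A balanced tree of binary adders computes the sum of $d$ bits with $O(d)$ gates. Running times of randomised algorithms are expected times, and $\poly$ denotes a polynomial in the input length.

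\section{Solving dense binary programs}\label{sec:program}

\begin{definition}[Binary program]
A \emph{binary program of order $\nu$} consists of rational constraints $A_ix\ge\beta_i$ for $i=1,\dots,\nu$, in the unknown $x\in\{0,1\}^\nu$, with $\|A_i\|_1\le1$ for all $i$. A point $x\in\{0,1\}^\nu$ is \emph{$\alpha$-feasible} if $A_ix\ge\beta_i-\alpha$ for all $i$.
\end{definition}

Smaller programs can be padded with unused variables and trivial constraints. In this section we fix a program with a feasible point $x^*$, a rational $\alpha\in[1/\nu,1]$ and an integer $K$ with $12\le K\le\nu$. A larger $K$ will give fewer but larger formulas.

\subsection{A hierarchy of tests}
Associate with row $i$ the following random function of $x$. It is $x_k$ with probability $A_{ik}$ if $A_{ik}>0$, it is $1-x_k$ with probability $-A_{ik}$ if $A_{ik}<0$, and it is the constant $0$ with the remaining probability. Its mean $p_i(x)$ differs from $A_ix$ by a constant. After shifting $\beta_i$, constraint $i$ reads $p_i(x)\ge\beta_i$.

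For each \emph{level} $j\ge0$ define
\[
\gamma_j=\frac{\alpha}{2^{j+2}},\qquad d_j=\Bigl\lceil \frac{K2^j}{\gamma_j^2}\Bigr\rceil,\qquad M_j=\frac{4\nu}{K2^j},\qquad \theta_j=\gamma_j+2\sum_{h<j}\gamma_h .
\]
Let $J$ be the first level with $M_J<1$. Then $2^J\le8\nu/K\le\nu$, and so $d_j\le\nu^8$ for all $j\le J$. Note that
\begin{equation}\label{eq:theta}
\theta_j\ge\gamma_j,\qquad \theta_j+\gamma_j\le\alpha,\qquad \theta_j-\theta_{j-1}=\gamma_{j-1}+\gamma_j\quad(j\geq 1).
\end{equation}

For each row $i$ and level $j\le J$, draw $d_j$ copies of the random function of row $i$, with all draws independent. Let $\sigma_{ij}(x)\in\{0,\dots,d_j\}$ be their sum. It is an affine function of $x$ with integer coefficients. Say that $(i,j)$ is \emph{accurate at $x$} if $|\sigma_{ij}(x)/d_j-p_i(x)|\le\gamma_j$. Call the sample \emph{good} if
\begin{enumerate}[noitemsep]
\item[(G1)] for every $x\in\{0,1\}^\nu$ and every $j\leq J$, at most $M_j$ pairs $(i,j)$ are inaccurate at $x$;
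\item[(G2)] every pair is accurate at $x^*$.
\end{enumerate}

\begin{Claim}\label{cl:good}
The sample is good with probability at least $2^{-\nu/K-1}$.
\end{Claim}
\begin{proof}
By Hoeffding's inequality, $(i,j)$ is inaccurate at a fixed $x$ with probability at most $2\exp(-2K2^j)\le\exp(-K2^j)$. Different rows are independent. So a fixed set of more than $M_j$ rows is inaccurate at $x$ on level $j$ with probability at most $\exp(-K2^jM_j)=\exp(-4\nu)$. There are at most $2^\nu$ choices each for the point, the set and the level. Hence (G1) fails with probability at most $8^\nu\exp(-4\nu)\le4^{-\nu}$.

A given row has an inaccurate level at $x^*$ with probability at most $\sum_j\exp(-K2^j)\le 1/(2K)$. Thus (G2) holds with probability at least $(1-\frac1{2K})^\nu\ge2^{-\nu/K}$. Finally, $2^{-\nu/K}-4^{-\nu}\ge2^{-\nu/K-1}$.
\end{proof}

Define the tests and their conjunction by
\[
T_{ij}(x)=\mathbf 1\bigl[\sigma_{ij}(x)/d_j\ge\beta_i-\theta_j\bigr],\qquad T(x)=\prod_{i=1}^\nu\prod_{j=0}^J T_{ij}(x).
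\]
For $j\ge1$ put $F_{ij}=T_{i,j-1}(1-T_{ij})$. If $F_{ij}(x)=1$, we say that row $i$ \emph{drops} on level $j$ at $x$.

\begin{Claim}\label{cl:tests}
For a good sample the following hold.
\begin{enumerate}[noitemsep]
\item $T(x^*)=1$.
\item Every $x$ with $T(x)=1$ is $\alpha$-feasible.
\item At every $x$, at most $3M_j$ rows drop on level $j$.
\end{enumerate}
\end{Claim}
\begin{proof}
The three statements use the three relations in \eqref{eq:theta}.
\begin{enumerate}[noitemsep]
\item By (G2), $\sigma_{ij}(x^*)/d_j\ge p_i(x^*)-\gamma_j\ge\beta_i-\theta_j$.
\item Since $M_J<1$, every pair $(i,J)$ is accurate at every point. So $T_{iJ}(x)=1$ gives $p_i(x)\ge\beta_i-\theta_J-\gamma_J\ge\beta_i-\alpha$.
\item If row $i$ drops on level $j$, its sample means on levels $j-1$ and $j$ differ by more than $\gamma_{j-1}+\gamma_j$. One of them is therefore inaccurate. By (G1) this happens for at most $M_{j-1}+M_j=3M_j$ rows.\qedhere
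\end{enumerate}
\end{proof}

\subsection{Counting the points that pass all tests}
It remains to find a point with $T(x)=1$. The natural circuit for $T$ is far too large for Theorem~\ref{thm:count}, so we count its solutions indirectly.

Let $C_0(x)=\prod_iT_{i0}(x)$. This function has a circuit of size $O(\nu d_0)=O(\nu K/\alpha^2)$. Let $\mathcal S$ be the family of sets $S\subseteq\{1,\dots,\nu\}\times\{1,\dots,J\}$ that have at most $3M_j$ elements on each level $j$.

\begin{Claim}\label{cl:ie}
For a good sample and every $x\in\{0,1\}^\nu$,
\begin{equation}\label{eq:ie}
T(x)=\sum_{S\in\mathcal S}(-1)^{|S|}\,C_0(x)\prod_{(i,j)\in S}F_{ij}(x).
\end{equation}
Moreover, $|\mathcal S|\le2^{O(\nu\log K/K)}$, and every $S\in\mathcal S$ satisfies
\begin{equation}\label{eq:range}
\prod_{(i,j)\in S}(d_{j-1}+1)(d_j+1)\le2^{O(\nu\log(K/\alpha)/K)}.
\end{equation}
\end{Claim}
\begin{proof}
A row passes all its tests if and only if it passes on level $0$ and never drops. Hence $T=C_0\prod_{i}\prod_{j\ge1}(1-F_{ij})$. Expand this product. By Statement 3 of Claim~\ref{cl:tests}, the term of each set outside $\mathcal S$ vanishes at every point. This proves \eqref{eq:ie}.

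For real $s\in(0,\nu]$, a set of $\nu$ elements has at most $(3\nu/s)^s$ subsets of size at most $s$. As $K\ge12$, we have $3M_j\le\nu$, and so
\[
\log|\mathcal S|\le\sum_{j\ge1}3M_j\log\frac{\nu}{M_j}=O\Bigl(\sum_{j\ge1}\frac{\nu\,(j+\log K)}{K2^j}\Bigr)=O\Bigl(\frac{\nu\log K}K\Bigr).
\]
The logarithm of the product in \eqref{eq:range} is at most $\sum_{j\geq 1}6M_j\log(d_j+1)$. Since $\log(d_j+1)=O(j+\log(K/\alpha))$, the same summation gives \eqref{eq:range}.
\end{proof}

The next lemma lets us impose conditions on affine functions without writing them into the formula. The cost depends only on the number of values they can take.

\begin{lemma}\label{lem:interp}
Let $C$ be a circuit of size $s$ with $\nu$ inputs. Let $\sigma_1,\dots,\sigma_h$ be affine functions with integer coefficients, where $\sigma_t$ maps $\{0,1\}^\nu$ into $\{0,\dots,D_t\}$ and $1\le D_t\le\nu^8$. Then all the numbers
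\[
\#\{x: C(x)=1,\ \sigma_1(x)=v_1,\dots,\sigma_h(x)=v_h\}
\]
can be computed in time polynomial in $s$ and $\prod_t(D_t+1)$, with \sharpsat\ queries that have $O(s)$ variables and clauses.
\end{lemma}
\begin{proof}
The required numbers are the coefficients of
\[
\Phi(Y_1,\dots,Y_h)=\sum_{x:\,C(x)=1}\ \prod_{t=1}^hY_t^{\sigma_t(x)} .
\]
They lie between $0$ and $2^\nu$. By the Chinese remainder theorem, it suffices to find them modulo each of the first $\nu+1$ primes above $\nu^8+1$. Each such prime $q$ is $\nu^{O(1)}$. Over $\mathbb F_q$, interpolation recovers $\Phi$ from its values on $\prod_t\{1,\dots,D_t+1\}$.

Fix a point $Y$ of this grid. Its coordinates are non-zero in $\mathbb F_q$. By exhaustive search, find a generator $\zeta$ of $\mathbb F_q^\times$ and exponents $E_t$ with $Y_t=\zeta^{E_t}$. Let $L(x)=L_0+\sum_kL_kx_k$ be the affine function $\sum_tE_t\sigma_t(x)$ with its coefficients reduced into $\{0,\dots,q-2\}$ modulo $q-1$. Then, in $\mathbb F_q$,
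\[
\Phi(Y)=\sum_{v=0}^{q-2}\zeta^v\cdot\#\{x: C(x)=1,\ L(x)\equiv v \pmod{q-1}\}.
\]

It remains to check the congruence with $O(\nu)$ gates. Write each $L_k$ in base $\lceil\sqrt\nu\rceil$, using $O(1)$ digit positions. For each position and each digit value, add up the bits $x_k$ whose coefficient has that digit in that position. For a fixed position these groups partition the variables, so all the sums together cost $O(\nu)$ gates. Now $L(x)$ is an affine combination of these $O(\sqrt\nu)$ sums, with numbers of $O(\log\nu)$ bits throughout. Evaluating it and testing the remainder costs $O(\sqrt\nu\log^2\nu)=O(\nu)$ further gates. Each count in the last display is therefore the number of solutions of a circuit of size $O(s)$.
\end{proof}

\begin{theorem}\label{thm:program}
There is a randomised algorithm that, given a binary program of order $\nu$, a rational $\alpha\in[1/\nu,1]$ and an integer $K\in[12,\nu]$, returns an $\alpha$-feasible point or reports failure. If the program is feasible, it fails with probability at most $1/2$. It runs in time $2^{O(\nu\log(K/\alpha)/K)}\,\poly$ with an oracle for \sharpsat, and each query has $O(\nu K/\alpha^2)$ variables and clauses.
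\end{theorem}
\begin{proof}
Draw a sample, and suppose first that it is good. Given a partial assignment, we can count its completions with $T(x)=1$ by summing \eqref{eq:ie} over them. To evaluate the term of $S\in\mathcal S$, apply Lemma~\ref{lem:interp}. Take for $C$ the conjunction of $C_0$ with the partial assignment, and take the functions $\sigma_{i,j-1}$ and $\sigma_{ij}$ for $(i,j)\in S$. Their values determine $\prod_{(i,j)\in S}F_{ij}$. Claim~\ref{cl:ie} bounds the total time.

By Claim~\ref{cl:tests}, the count for the empty assignment is positive. Fix the variables one at a time so that the count stays positive. The resulting point has $T(x)=1$ and is $\alpha$-feasible.

For an arbitrary sample, run the same procedure and check any resulting point against the original constraints. The time bound does not depend on the sample being good. By Claim~\ref{cl:good}, $\lceil2^{\nu/K+1}\rceil$ independent repetitions succeed with probability at least $1/2$.
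\end{proof}

\begin{corollary}\label{cor:program}
For every fixed $\alpha>0$, an $\alpha$-feasible point of a feasible binary program of order $\nu$ can be found in expected time $2^{O(\nu/(\log\nu)^{1/5})}\,\poly$.
\end{corollary}
\begin{proof}
We may assume that $\alpha\le1$ is rational and that $\nu$ is large. Take $K=\lceil(\log\nu)^{1/4}\rceil$, answer the queries by Theorem~\ref{thm:count}, and repeat until success. Both the reduction and each query have exponent $O(\nu\log\log\nu/(\log\nu)^{1/4})$.
\end{proof}

\section{Computing approximate clearing vectors}\label{sec:search}
We now express $\epsilon$-\clearing\ as a binary program. Since any solution is acceptable, we may keep the recovery rates of the banks in $B$ away from $0$ and $1$, as is also done in \cite{Cer}. This makes the size of the notionals irrelevant.

\begin{theorem}\label{thm:search}
For every fixed $\epsilon\in(0,1]$, an $\epsilon$-CRRV of a non-degenerate network with $n$ banks and $m$ risky pairs can be found in expected time $2^{O((n+m)/(\log(n+m))^{1/5})}\,\poly$.
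\end{theorem}
\begin{proof}
Put $\eta=1/\lceil3/\epsilon\rceil$ and $X=[\eta,1-\eta]^B$. Substitute $r_i=1$ for all funded banks. For $i\in B$, the assets $a_i$ become a non-negative combination of the terms
\[
1,\qquad r_j,\qquad 1-r_k,\qquad r_j(1-r_k)\ \text{ for risky }(j,k),
\]
with $j,k\in B$. The liabilities $l_i$ become a non-negative combination of $1$ and the terms $1-r_k$. Let $Z_i$ be the sum of all coefficients in $a_i$ and $l_i$. Bank $i$ owes a debt or writes a CDS, so $Z_i>0$ by non-degeneracy. On $X$ every term lies in $[\eta^2,1]$. Hence, on $X$,
\begin{equation}\label{eq:Z}
\eta^2Z_i/2\le\max\{a_i,l_i\}\le Z_i,\qquad f_i=a_i/\max\{a_i,l_i\}.
\end{equation}

\smallskip\noindent\textbf{A solution on a grid.}
Apply Brouwer's theorem to $f$ followed by the projection onto $X$. This gives $r^\circ\in X$ with $|r_i^\circ-f_i(r^\circ)|\le\eta$ for all $i\in B$. Let $\Gamma$ be the set of multiples of $\eta^2/4$ in $[\eta,1-\eta]$, and round $r^\circ$ to a nearest point $\hat r\in\Gamma^B$. Each factor $r_j$ or $1-r_k$ changes by a ratio of at most $1+\eta/4$ in either direction. So $f_i$ changes by a ratio of at most $(1+\eta/4)^3$. Since $f_i\le 1$, it changes by at most $3\eta/4$. Therefore $|\hat r_i-f_i(\hat r)|\le2\eta$.

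\smallskip\noindent\textbf{The program.}
For $j\in B$ and $v\in\Gamma$, take a binary variable $x_{j,v}$ that indicates $r_j=v$, and require $\sum_vx_{j,v}=1$. For each risky pair $(j,k)$ with $k\in B$ and all $v,v'\in\Gamma$, take a binary variable $x_{jk,vv'}$ and require
\[
x_{jk,vv'}\le x_{j,v},\qquad x_{jk,vv'}\le x_{k,v'},\qquad x_{jk,vv'}\ge x_{j,v}+x_{k,v'}-1 .
\]
Each non-constant term above is now a linear form of $\ell_1$-norm at most $|\Gamma|^2$, so $a_i$ and $l_i$ are affine in the variables. For $i\in B$ and $v\in\Gamma$ add the constraints
\begin{align}
\bigl(a_i-(v-2\eta)\,l_i\bigr)/Z_i&\ge x_{i,v}-1 &&\text{if } v-2\eta>0,\label{eq:low}\\
\bigl((v+2\eta)\,l_i-a_i\bigr)/Z_i&\ge x_{i,v}-1 &&\text{if } v+2\eta<1.\label{eq:high}
\end{align}
The encoding of $\hat r$ is feasible. When $x_{i,v}=0$ this follows from \eqref{eq:Z}, and when $x_{i,v}=1$ it follows from $|v-f_i(\hat r)|\le2\eta$.

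There are $O(n+m)$ variables and constraints, and every row has norm at most $|\Gamma|^2+2$, a constant. Divide the rows by this constant and apply Corollary~\ref{cor:program}. Within the stated time we obtain a binary point that violates each unscaled constraint by at most $\eta^3/2$.

\smallskip\noindent\textbf{Decoding.}
The constraints with integer data hold exactly, so the point encodes some $r\in\Gamma^B$. Fix $i\in B$ and let $v=r_i$.

We first show $f_i(r)\ge v-3\eta$. This is trivial if $v\le2\eta$ or $a_i\ge l_i$. Otherwise \eqref{eq:low} and \eqref{eq:Z} give $a_i\ge(v-2\eta)l_i-\eta l_i$, as required. Next, $f_i(r)\le v+3\eta$ is trivial if $v+2\eta\ge1$. Otherwise \eqref{eq:high} and \eqref{eq:Z} give $a_i\le(v+3\eta)\max\{a_i,l_i\}$. Since $3\eta\le\epsilon$, the vector $r$ is an $\epsilon$-CRRV.
\end{proof}

\begin{corollary}
For every fixed $\epsilon\in(0,1]$, $\epsilon$-\clearing\ can be solved in expected time $2^{O(n/(\log n)^{1/5})}\,\poly$ on networks with a central CDS debtor and on networks with dedicated CDS debtors.
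\end{corollary}

\section{Optimisation with a central CDS debtor}\label{sec:opt}
The previous section finds some approximate clearing vector. To compete with the best exact one, we must allow recovery rates arbitrarily close to $0$ and $1$. We assume only that every CDS debtor is funded, which covers the case of a central debtor.

A \emph{normalised linear objective} is a function
\[
g(r)=\sum_{i}\bigl(\lambda_ir_i+\mu_i\mathbf 1[r_i<1]\bigr),\qquad\text{where } \lambda_i,\mu_i\in\mathbb Q,\quad \sum_i(|\lambda_i|+|\mu_i|)\le1 .
\]
Let $\mathrm{OPT}$ be its supremum over all CRRVs.

\begin{theorem}\label{thm:opt}
Fix $\epsilon\in(0,1]$. There is a randomised algorithm that takes a non-degenerate network with $n$ banks in which every CDS debtor is funded, and a normalised linear objective $g$. It runs in expected time $2^{O(n/(\log n)^{1/41})}\,\poly$. With probability at least $1-2^{-n}$ it returns a strict $\epsilon$-CRRV $r$ with $g(r)\ge\mathrm{OPT}-\epsilon$.
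\end{theorem}

\noindent\textbf{Notation.}
Put $\eta=1/\lceil7/\epsilon\rceil$, and let $k\ge3$ be an integer to be chosen at the end. Funded banks contribute a constant to $g$, so we drop their terms.

A bank $i\in B$ writes no CDS, so its liability $l_i$ is a positive constant. Let $\Lambda=\{j^+,j^-:j\in B\}$ be the set of \emph{literals}. Their values at $r$ are $z_{j^+}(r)=r_j$ and $z_{j^-}(r)=1-r_j$. Then
\[
\frac{a_i(r)}{l_i}=t_i(z(r)),\qquad\text{where } t_i(z)=b_i+\sum_{\ell\in\Lambda}w_{i\ell}z_\ell\quad\text{and}\quad b_i,w_{i\ell}\ge0 .
\]
For the analysis, fix a CRRV $r^*$ with $g(r^*)\ge\mathrm{OPT}-\eta$. Let $z^*=z(r^*)$, and let $D=\{i:r_i^*<1\}$ be its default set. For $i\in D$ we have
\begin{equation}\label{eq:default}
\sum_\ell w_{i\ell}z_\ell^*\le t_i(z^*)=r_i^*<1 .
\end{equation}

The algorithm first constructs grids for the literals. It then bounds the total weight of each row, and finally it solves a binary program.

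\subsection{Constructing the grids}
For a vector $y\in\mathbb Z_{\ge0}^B$, define the \emph{scale} of literal $\ell$ and the \emph{load} of bank $i$ by
\[
u_\ell(y)=\frac1{1+\sum_iy_iw_{i\ell}},\qquad \omega_i(y)=\sum_{\ell\in\Lambda}\min\{1,w_{i\ell}u_\ell(y)\}.
\]
Loads do not increase when $y$ increases. Each literal contributes at most $1$ to the following sum, so
\begin{equation}\label{eq:budget}
\sum_iy_i\sum_\ell w_{i\ell}u_\ell(y)\le|\Lambda|\le2n .
\end{equation}
The next lemma says that a few defaulting banks determine scales that suit all of them.

\begin{lemma}\label{lem:scales}
There is a vector $y\in\mathbb Z_{\ge0}^B$ supported on $D$, with $\sum_iy_i\le3n/k$, such that $\omega_i(y)\le4k^2$ for all $i\in D$.
\end{lemma}
\begin{proof}
We first find $R\subseteq D$ with $|R|\le2n/k$ such that $\omega_i(\mathbf 1_R)\le4k^2$ for all $i\in D\setminus R$. Let $h=\lfloor n/k\rfloor$. If $|D|\le h$, take $R=D$.

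Otherwise choose a uniformly random set $R'\subseteq D$ of size $h+1$ and a uniformly random $i\in R'$. Put $R_0=R'\setminus\{i\}$. If $a=w_{i\ell}u_\ell(\mathbf 1_{R_0})$, then $w_{i\ell}u_\ell(\mathbf 1_{R'})=a/(1+a)\ge\frac12\min\{1,a\}$. Applying \eqref{eq:budget} to $\mathbf 1_{R'}$ gives
\[
\mathbb E\,\omega_i(\mathbf 1_{R_0})\le\frac{4n}{h+1}\le4k .
\]
Given $R_0$, the bank $i$ is uniform in $D\setminus R_0$. So for some $R_0$ the average load on $D\setminus R_0$ is at most $4k$. At most $n/k$ of these banks have load above $4k^2$. Adding them to $R_0$ gives $R$.

To control the banks in $R$, let $y$ maximise
\[
\Psi(y)=\sum_\ell\ln\Bigl(1+\sum_iy_iw_{i\ell}\Bigr)-4k\sum_iy_i
\]
over the integer vectors that are positive on $R$ and zero elsewhere. A maximum exists because $\Psi\to-\infty$ as $\sum_iy_i\to\infty$. Write $u=u(y)$. Since $y\ge\mathbf 1_R$, the loads on $D\setminus R$ remain at most $4k^2$.

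For $i\in R$, increasing $y_i$ by one does not increase $\Psi$. Hence $\sum_\ell\ln(1+w_{i\ell}u_\ell)\le4k$. As $\min\{1,a\}\le2\ln(1+a)$ for $a\geq 0$, we get $\omega_i(y)\le8k\le4k^2$.

If $y_i\ge2$, then $w_{i\ell}u_\ell\le1/2$ for all $\ell$, and decreasing $y_i$ by one does not increase $\Psi$ either. Therefore
\[
4k\le-\sum_\ell\ln(1-w_{i\ell}u_\ell)\le2\sum_\ell w_{i\ell}u_\ell .
\]
By \eqref{eq:budget}, the entries $y_i\ge2$ sum to at most $n/k$. The other entries sum to at most $|R|\le2n/k$.
\end{proof}

Fix this $y$, write $u=u(y)$, and put $\kappa_\ell=\lfloor z_\ell^*\sum_iy_iw_{i\ell}\rfloor$. By \eqref{eq:default} and $0\le z^*_\ell\le1$,
\begin{equation}\label{eq:kappa}
\sum_\ell\kappa_\ell\le\sum_iy_i\le3n/k,\qquad \kappa_\ell u_\ell\le z_\ell^*\le(\kappa_\ell+2)u_\ell .
\end{equation}
Let $\xi=\eta/(4k^2)$ and $Q=40k^4/\eta$. The \emph{grid} $G_\ell$ consists of
\begin{itemize}[noitemsep]
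\item the points $(\kappa_\ell+p\xi)u_\ell$ for $p=0,1,\dots,2/\xi$;
\item the points $p\xi/w_{i\ell}$ for $p=0,1,\dots,1/\xi$, for each $i\in B$ with $\omega_i(y)\le4k^2$ and $w_{i\ell}u_\ell\ge1$.
\end{itemize}
The grids can be computed from $y$ and $\kappa$, without knowing $D$. Let $\hat z_\ell$ be the least point of $G_\ell$ that is at least $z_\ell^*$.

\begin{Claim}\label{cl:grid}
The grids and the rounded vector $\hat z$ have the following properties.
\begin{enumerate}[noitemsep]
\item $\sum_\ell|G_\ell|\le Qn$.
\item $z_\ell^*\le\hat z_\ell\le z_\ell^*+\eta$, and $\hat z_\ell=0$ if and only if $z_\ell^*=0$.
\item $t_i(\hat z)\ge r_i^*$ for all $i\in B$, and $t_i(\hat z)\le r_i^*+\eta$ for all $i\in D$.
\end{enumerate}
\end{Claim}
\begin{proof}
A bank of load at most $4k^2$ has at most $4k^2$ literals with $w_{i\ell}u_\ell\ge1$. So the number of grid points is at most $2n\cdot3/\xi+4k^2n\cdot2/\xi\le Qn$.

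By \eqref{eq:kappa}, the points of the first kind show that $\hat z_\ell$ exists and that $\hat z_\ell-z_\ell^*\le\xi u_\ell\le\eta$. If $z_\ell^*=0$, then $\kappa_\ell=0$ and $0\in G_\ell$. This proves Statement 2.

Rounding up gives $t_i(\hat z)\ge t_i(z^*)\ge r_i^*$. Now let $i\in D$. If $w_{i\ell}u_\ell\ge1$, then $z_\ell^*\le1/w_{i\ell}$ by \eqref{eq:default}, and the points of the second kind give $\hat z_\ell-z_\ell^*\le\xi/w_{i\ell}$. Thus $w_{i\ell}(\hat z_\ell-z_\ell^*)\le\xi\min\{1,w_{i\ell}u_\ell\}$ for every $\ell$. Summing over $\ell$ gives $t_i(\hat z)-r_i^*\le\xi\,\omega_i(y)\le\eta$.
\end{proof}

We discard all grid points above $2$. No coordinate of $\hat z$ is lost.

\subsection{Bounding the weight of each row}\label{sec:width}
Put $H=6kQ$. With respect to the current grids, the \emph{weight} of literal $\ell$ for bank $i$ is $\min\{2,w_{i\ell}\max G_\ell\}$. Bank $i$ is \emph{wide} if its weights sum to more than $H$. Its \emph{prefix} is then the shortest initial segment of $\Lambda$, in a fixed order, of total weight more than $H$. The prefix has weight at most $H+2$.

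A \emph{lowering step} for a wide bank draws $kQ$ distinct literals from its prefix. Each draw has probability proportional to weight among the literals not yet drawn. The step then deletes the largest point from the grid of every literal drawn.

Given $\rho\in\mathbb Z_{\ge0}^B$, process the banks $i\in B$ in order:
\begin{enumerate}[noitemsep]
\item Perform $\rho_i$ lowering steps for $i$, recomputing the weights and the prefix each time. Abort if a step is undefined or a grid is empty.
\item If $i$ is still wide, call it \emph{cut} and let $P_i$ be its current prefix. Otherwise let $P_i=\Lambda$.
\end{enumerate}
Later deletions can only reduce weights. So at the end, for every $i\in B$,
\begin{equation}\label{eq:width}
\sum_{\ell\in P_i}\min\{2,w_{i\ell}\max G_\ell\}\le H+2 .
\end{equation}

We will use the following count. The number of non-negative integer vectors with at most $2n$ given coordinates and sum at most $3n/k$ is at most
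\begin{equation}\label{eq:guess}
\binom{2n+\lfloor3n/k\rfloor}{\lfloor3n/k\rfloor}=2^{O(n\log k/k)} .
\end{equation}

\begin{Claim}\label{cl:width}
Choose $\rho$ uniformly among the vectors with $\sum_i\rho_i\le n/k$. With probability at least $2^{-O(n\log k/k)}$, the procedure does not abort, every $\hat z_\ell$ remains in $G_\ell$, and every cut bank $i$ satisfies $\sum_{\ell\in P_i}\min\{2,w_{i\ell}\hat z_\ell\}\ge2$.
\end{Claim}
\begin{proof}
Consider a guided procedure that knows $\hat z$. It performs lowering steps for $i$ as long as $i$ is wide and its prefix $P$ satisfies $\sum_{\ell\in P}\min\{2,w_{i\ell}\hat z_\ell\}<2$. It then carries out Step 2. It \emph{fails} if it deletes some $\hat z_\ell$.

In any of its lowering steps, the literals of $P$ with $\hat z_\ell=\max G_\ell$ have total weight less than $2$. Before each draw, the undrawn literals of $P$ have total weight more than $H-2kQ=4kQ$. So, conditionally on the past, the step fails with probability at most $kQ\cdot2/(4kQ)=1/2$.

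Each step deletes $kQ$ of at most $Qn$ grid points, so there are at most $n/k$ steps. The guided procedure therefore finishes without failure with probability at least $2^{-n/k}$. It then has the claimed properties.

Run both procedures on the same random draws. They coincide whenever $\rho$ equals the vector of step counts of the guided one. Since $\rho$ is independent of the draws, \eqref{eq:guess} shows that this has conditional probability at least $2^{-O(n\log k/k)}$.
\end{proof}

\subsection{The binary program}
For $z\in\prod_\ell G_\ell$ define
\[
\tau_i(z)=\min\{2,b_i\}+\sum_{\ell\in P_i}\min\{2,w_{i\ell}z_\ell\},\qquad \delta_i(z)=\mathbf 1[z_{i^-}>0].
\]
We always have $\tau_i(z)\le t_i(z)$, and $\tau_i(z)\le H+4$ by \eqref{eq:width}. If $i$ is not cut and $\tau_i(z)<2$, then no term has been capped, so $\tau_i(z)=t_i(z)$. For a target value $\theta$, consider the constraints
\begin{align}
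1\le z_{i^+}+z_{i^-}&\le1+2\eta &&(i\in B),\tag{C1}\\
\tau_i(z)&\ge z_{i^+}-\eta &&(i\in B),\tag{C2}\\
\tau_i(z)&\le z_{i^+}+\eta+(H+4)(1-\delta_i(z)) &&(i\in B),\tag{C3}\\
\delta_i(z)&\le0 &&(i\text{ cut}),\tag{C4}\\
\textstyle\sum_{i\in B}\bigl(\lambda_iz_{i^+}+\mu_i\delta_i(z)\bigr)&\ge\theta.\tag{C5}
\end{align}

\begin{Claim}\label{cl:complete}
If the event of Claim~\ref{cl:width} occurs and $\theta\le g(r^*)-\eta$, then $\hat z$ satisfies (C1)--(C5).
\end{Claim}
\begin{proof}
Statement 2 of Claim~\ref{cl:grid} shows that $\delta_i(\hat z)=1$ exactly when $i\in D$. It also gives (C1) and (C5).

A cut bank has $t_i(\hat z)\ge\tau_i(\hat z)\ge2$. By Statement 3 it is not in $D$, which gives (C4). For every bank, either $\tau_i(\hat z)\ge2$ or $\tau_i(\hat z)=t_i(\hat z)$. In both cases $\tau_i(\hat z)\ge r_i^*\ge\hat z_{i^+}-\eta$, which is (C2). Finally, (C3) is automatic for $i\notin D$. For $i\in D$ it follows from $\tau_i(\hat z)\le t_i(\hat z)\le r_i^*+\eta\le \hat z_{i^+}+\eta$.
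\end{proof}

\begin{Claim}\label{cl:sound}
Suppose that $z\in\prod_\ell G_\ell$ violates each of (C1)--(C5) by at most $\eta$. Put $r_i=z_{i^+}/(z_{i^+}+z_{i^-})$ for $i\in B$, and $r_i=1$ otherwise. Then $r$ is a strict $\epsilon$-CRRV and $g(r)\ge\theta-4\eta$.
\end{Claim}
\begin{proof}
By (C1), each denominator lies in $[1-\eta,1+3\eta]$. Since all coefficients of $t_i$ are non-negative,
\begin{equation}\label{eq:normalise}
r_i-\eta\le z_{i^+}\le r_i+3\eta,\qquad \frac{t_i(z)}{1+3\eta}\le\frac{a_i(r)}{l_i}\le\frac{t_i(z)}{1-\eta}.
\end{equation}
Also, $r_i<1$ if and only if $\delta_i(z)=1$. Together with (C5), this gives $g(r)\ge\theta-4\eta$.

By (C2), $t_i(z)\ge\tau_i(z)\ge z_{i^+}-2\eta\ge r_i-3\eta$. Hence $a_i(r)/l_i\ge r_i-6\eta$ by \eqref{eq:normalise}, and so $f_i(r)\ge r_i-6\eta$. If $r_i=1$, nothing else is needed for bank $i$.

Suppose that $r_i<1$. Then $\delta_i(z)=1$, so $i$ is not cut, by (C4). By (C3), $\tau_i(z)\le z_{i^+}+2\eta\le r_i+5\eta<2$. Therefore $t_i(z)=\tau_i(z)$. Using $\eta\le1/7$ we get
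\[
\frac{a_i(r)}{l_i}\le\frac{r_i+5\eta}{1-\eta}\le r_i+7\eta\le r_i+\epsilon<1+\epsilon .
\]
This gives both $f_i(r)\le r_i+\epsilon$ and strictness.
\end{proof}

\noindent\textbf{Encoding.}
If $G_\ell=\{v_0<\dots<v_q\}$, take binary variables $x_{\ell,1}\ge\dots\ge x_{\ell,q}$, where $x_{\ell,p}$ indicates $z_\ell\ge v_p$. Every function $\varphi$ of $z_\ell$ becomes affine:
\[
\varphi(z_\ell)=\varphi(v_0)+\sum_{p=1}^q\bigl(\varphi(v_p)-\varphi(v_{p-1})\bigr)x_{\ell,p}.
\]
If $\varphi$ is non-negative and non-decreasing, the coefficients of the variables have $\ell_1$-norm at most $\varphi(v_q)$. So $z_\ell$ has norm at most $2$, $\delta_i$ has norm at most $1$, and $\tau_i$ has norm at most $H+2$ by \eqref{eq:width}. Consequently the ordering constraints and (C1)--(C5) all have norm at most $2H+8$.

Dividing by $2H+8$ gives a binary program of order $\nu=2Qn$. Put $\alpha=\eta/(2H+8)$. An $\alpha$-feasible point satisfies the ordering constraints exactly, because their data are integers and $\eta<1$. It therefore encodes a vector $z$ to which Claim~\ref{cl:sound} applies.

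\begin{proof}[Proof of Theorem~\ref{thm:opt}]
One \emph{trial} consists of the following steps.
\begin{enumerate}[noitemsep]
\item Choose non-negative integer vectors $y,\kappa,\rho$ independently and uniformly, with sums at most $3n/k$, $3n/k$ and $n/k$ respectively. Choose $\theta$ uniformly among the multiples of $\eta$ in $[-2,1]$.
\item Construct the grids from $y$ and $\kappa$, and run the procedure of Section~\ref{sec:width}. End the trial if a grid is empty or the procedure aborts.
\item Apply Theorem~\ref{thm:program} to the encoded program with $K=k^5$. Decode any point returned as in Claim~\ref{cl:sound}.
\end{enumerate}
The bound on the grid sizes, inequality \eqref{eq:width} and Claim~\ref{cl:sound} hold whether or not the guesses are correct. In particular, every decoded vector is a strict $\epsilon$-CRRV.

By \eqref{eq:guess}, with probability at least $2^{-O(n\log k/k)}$ the trial picks the vectors $y,\kappa$ of Lemma~\ref{lem:scales} and \eqref{eq:kappa}. With constant probability it picks $\theta\in[g(r^*)-2\eta,\,g(r^*)-\eta]$. Claims~\ref{cl:width} and \ref{cl:complete} then show that the program is feasible with probability at least $2^{-O(n\log k/k)}$. In that case Step 3 succeeds with probability at least $1/2$, and it returns $r$ with
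\[
g(r)\ge\theta-4\eta\ge g(r^*)-6\eta\ge\mathrm{OPT}-\epsilon .
\]
Run $O(n)\cdot2^{O(n\log k/k)}$ independent trials and return the best vector found. This achieves failure probability at most $2^{-n}$.

For fixed $\epsilon$ we have $\nu=\Theta(k^4n)$ and $1/\alpha=O(k^5)$. By Theorem~\ref{thm:program}, the whole algorithm takes time $2^{O(n\log k/k)}\,\poly$ and makes \sharpsat\ queries with $O(k^{19}n)$ variables and clauses. Choose $k=\max\{3,\lfloor(\log n)^{1/40}\rfloor\}$. The requirement $\nu\ge\max\{K,1/\alpha\}$ holds for large $n$, and is met by padding otherwise. By Theorem~\ref{thm:count}, each query has exponent
\[
O\Bigl(\frac{k^{19}n\log\log n}{\sqrt{\log n}}\Bigr)=O\Bigl(\frac{n\log\log n}{(\log n)^{1/40}}\Bigr).
\]
The exponent $n\log k/k$ obeys the same bound, which is $O(n/(\log n)^{1/41})$.
\end{proof}

\begin{remark}\label{rem:sat}
Theorem~\ref{thm:opt} implies a randomised $2^{o(v+c)}$-time algorithm for 3-SAT with $v$ variables and $c$ clauses. Take a bank for each Boolean literal, a bank for each clause and an output bank $o$. Each has no external assets and owes $1$ to a sink. A central debtor writes the following swaps. Each literal holds notional $4$ on its negation, each clause holds notional $1$ on each of its literals, and $o$ holds notional $1$ on each clause.

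A satisfying assignment gives a CRRV with $r_o=0$, in which true literals have recovery rate $0$, and false literals and clauses have rate $1$. Conversely, take $\epsilon=1/12$ and an $\epsilon$-CRRV with $r_o\le\epsilon$. Every clause has recovery rate at least $1-2\epsilon$, and hence assets at least $3/4$. So it contains a literal with $1-r\ge1/4$. The negation of such a literal has $1-r\le1/12$. These literals are therefore consistent and satisfy the formula. It remains to apply the theorem with $g(r)=-r_o$.
\end{remark}

\section{Discussion and Future work}
With a central CDS debtor and any fixed error, a near-optimal approximate clearing vector can be found in time subexponential in the number of banks. We have not optimised the powers of $\log n$, and the conclusion does not depend on the rate in Theorem~\ref{thm:count}. Suppose only that \sharpsat\ can be solved in time $O(2^{\delta v})$ for every $\delta>0$, as in \cite[Corollary 2]{Ring}. Taking $K$ and $k$ to be large constants then gives times $2^{\delta(n+m)}\poly$ and $2^{\delta n}\poly$ in Theorems~\ref{thm:search} and \ref{thm:opt}, for every $\delta>0$.

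Two questions remain. The first is whether the dependence on $m$ can be removed from Theorem~\ref{thm:search}. Lemma~\ref{lem:interp} merges many affine functions into one cheap congruence. The payments of a defaulting CDS debtor are quadratic in the recovery rates, and we know of no substitute for the lemma in that case.

The second concerns precision. Our formulas grow polynomially in $1/\epsilon$, so the method does not reach inverse-polynomial errors. We leave open whether an exact clearing vector of a network with a central debtor can be found in time $(2-\delta)^n\poly$ for some $\delta>0$.

\end{document}
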